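\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Simple Proof of the Sharp First-Order Lower Bounds\\
under Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic first-order methods need $\Omega(\epsilon^{-7/4})$ queries to
find an $\epsilon$-stationary point of a nonconvex function with Lipschitz
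gradient and Hessian, and $\Omega(\epsilon^{-5/3})$ queries when the
derivatives up to any fixed order $p\ge3$ are Lipschitz. Zhou (2026) proved
these bounds with a block-chain construction whose analysis rests on
Green-kernel estimates. We give a short, self-contained proof of the same
theorem, for every $p\ge2$, with the same dependence on all parameters and
better numerical constants. Our hard instance is a \emph{weighted chain}: a
quadratic path in which every $M$-th coordinate carries a nonconvex potential
and the other coordinates are multiplied by $\sqrt M$. Its gradient is bounded
from below by one inner product with a tent-shaped vector.
\end{abstract}

\section{Introduction}

A smooth nonconvex function $f$ usually cannot be minimized efficiently, so one
asks instead for a point $x$ satisfying
\[
\|\nabla f(x)\|\le\epsilon .
\]
The cost of a first-order method is the number of values and gradients it needs
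to find such a point. If all that is known is an initial gap $\Delta$ and a
gradient Lipschitz constant $L_1$, the optimal dimension-free cost is
$\Theta(\Delta L_1\epsilon^{-2})$ \citep{cdhs1}.

More regular functions can be handled faster with the same oracle. Up to a
logarithm, $\epsilon^{-7/4}$ queries suffice if the Hessian is also Lipschitz,
and $\epsilon^{-5/3}$ suffice if the third derivative is \citep{guilty}. In the
first case the logarithm can be removed \citep{lilin}. \citet{cdhs2} proved
lower bounds with the smaller exponents $12/7$ and $8/5$, and \citet{zhou}
closed both gaps.

Zhou replaces each variable of the chain in \citep{cdhs2} by a block of
variables. A block is entered through its first coordinate and read through a
sum over its second half. The coupling coefficients are defined through the
inverse of a tridiagonal matrix, and the proof computes this inverse and bounds
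its entries on both sides. The estimates for smoothness, for the initial gap
and for the gradient all depend on that computation. This leads us to ask:

\begin{center}
\emph{Can the sharp lower bounds be obtained from an ordinary nearest-neighbor chain?}
\end{center}

We show that they can. Table~\ref{tab:comparison} compares the two proofs.

\begin{itemize}
\item We reprove the main theorem of \citep{zhou} in full, including its
dependence on $\Delta,L_1,\ldots,L_p$ and $p$, on a larger range of $\epsilon$
and with a larger leading constant (Theorem~\ref{thm:main}). Every ingredient
is proved here, including the two that \citep{zhou} quotes from \citep{cdhs2}:
the scalar gradient bound and the resisting oracle.
\item The new ingredient is the hard instance (Definition~\ref{def:chain}). We
cut each edge of the scalar chain into $M$ pieces and rescale only the inserted
coordinates. This makes the chain $M$ times longer and leaves its nonquadratic
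part unchanged. A telescoping sum shows that its gradient stays large.
\end{itemize}

\begin{table}[t]
\centering
\caption{The two proofs, step by step. The constants $c_\epsilon$ and $c_T$ are
those of Theorem~\ref{thm:main}; larger values give a stronger theorem.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Block chain \citep{zhou} & Weighted chain (this paper)\\
\midrule
Coefficients & defined through a matrix inverse & $1$, $M$ and $\sqrt M$\\
Green kernel & exact formula and two-sided bounds & not needed\\
Hiding the tail & induction over block layers & ordinary zero-chain\\
Initial gap & completing a square in each block & every term is nonnegative\\
Gradient bound & two Green-kernel projections per block & one tent vector\\
$c_\epsilon$ & $\approx1.5\cdot10^{-14}$ & $1/1600$\\
$c_T$ & $\approx1.4\cdot10^{-12}$ & $1/12800$\\
\bottomrule
\end{tabular}
\end{table}

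\paragraph{Notation.}
Norms and inner products are Euclidean. The coordinates of $\R^{n+1}$ are
numbered $0,\ldots,n$. For a $C^\infty$ function $f$ and $q\ge1$, put
\[
\Lip_q(f):=\sup_{x}\ \sup_{\|v\|\le1}\bigl|D^{q+1}f(x)[v,\ldots,v]\bigr| .
\]
This is the smallest $L$ such that the restriction of $f$ to every unit-speed
line has an $L$-Lipschitz $q$-th derivative.

\section{Related Work}

\paragraph{Chain constructions.}
Resisting oracles go back to \citet{ny}, and the quadratic path is the hard
function of \citet{nesterov}. The potential $\Upsilon_r$ and the scalar chain
built from it are due to \citet{cdhs2}. Inserting quadratic chains between the
variables of a nonconvex chain is a known device in min-max lower bounds
\citep{ltzj,zygkh}. From \citet{zhou} we take the plan of slowing down a scalar
chain of unit strength by quadratic pieces, together with the scale $\Gamma_p$
and the orders of magnitude of $M$ and $N$. Our contribution is to carry out
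this plan by a diagonal rescaling. The tent vectors in the analysis are the
usual hat functions of the finite element method.

\paragraph{Later proofs and randomized methods.}
Three later papers obtain the sharp exponents for randomized methods, which we
do not consider. \citet{zhangA} treat $p=2$ with a gated cascade of quadratic
problems, whose spectra come from polynomial approximation and duality.
\citet{zss} prove the exponent $\frac32+\frac1{2p}$ under Lipschitz gradients
and $p$-th derivatives, which is sharp for $p=2,3$. \citet{zhangB} reach $5/3$
for every $p\ge3$, keeping the block chain and its matrix-inverse coefficients.
Lemma~A.2 of that paper gives a short proof of the scalar gradient bound for a
variant of $\Upsilon_r$, using a minimum principle and a first crossing. The
proof of Proposition~\ref{prop:scalar} below is a two-case form of the same
argument, and we claim no novelty for it.

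\section{Preliminaries}

The setting is that of \citep{cdhs1,cdhs2,zhou}.

\paragraph{Function classes.}
The class $\mathcal F_{1:p}(\Delta,L_1,\ldots,L_p)$ consists of the $C^\infty$
functions $f:\R^d\to\R$, in any dimension $d$, with $f(0)-\inf f\le\Delta$ and
$\Lip_q(f)\le L_q$ for $q=1,\ldots,p$. We abbreviate it to $\mathcal F_{1:p}$.

\paragraph{First-order oracle complexity.}
A deterministic first-order method $\mathsf A$ first queries $y^{(0)}=0$. It
chooses each later query $y^{(t)}$ as a function of the answers
$(f(y^{(k)}),\nabla f(y^{(k)}))$, $k<t$. Let $\mathcal A_{\rm det}$ be the set
of these methods, and define
\[
T_\epsilon(\mathcal A_{\rm det},\mathcal F_{1:p})
:=\inf_{\mathsf A\in\mathcal A_{\rm det}}\ \sup_{f\in\mathcal F_{1:p}}\
\inf\{t\ge0:\|\nabla f(y^{(t)})\|\le\epsilon\},
\qquad \inf\emptyset:=\infty .
\]

\paragraph{Zero-chains.}
We call $f:\R^{n+1}\to\R$ a \emph{zero-chain} if, for every $t\ge0$ and every $z$,
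\[
z_i=0\ \text{ for all } i\ge t
\quad\Longrightarrow\quad
\partial_if(z)=0\ \text{ for all } i>t .
\]
The following reduction is standard \citep{ny,cdhs2}.

\begin{proposition}[Resisting oracle]\label{prop:oracle}
Let $f:\R^{n+1}\to\R$ be a zero-chain in $\mathcal F_{1:p}$ such that
$\|\nabla f(z)\|>\epsilon$ whenever $z_n=0$. Then
$T_\epsilon(\mathcal A_{\rm det},\mathcal F_{1:p})>n$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:oracle} recalls the argument.
\end{proof}

\paragraph{The potential.}
For $r\ge1$, let
\[
\Upsilon_r(x):=120\int_1^x\frac{t^2(t-1)}{1+(t/r)^2}\,dt .
\]
As in \citep{zhou}, set $\ell_1:=360$ and $\ell_q:=240\,q!$ for $q\ge2$.

\begin{proposition}[Bounds on the potential]\label{prop:potential}
For every $r\ge1$, the function $\Upsilon_r$ is $C^\infty$ and satisfies:
\begin{itemize}
\item[(a)] $\Upsilon_r'(0)=0$, $\Upsilon_r\ge0$ and $\Upsilon_r(0)\le10$;
\item[(b)] $\Upsilon_r'(t)\le-30\min\{t^2,1\}$ for all $t\le1/2$;
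\item[(c)] $|\Upsilon_r^{(q+1)}(t)|\le\ell_qr^{3-q}$ for all $t\in\R$ and $q\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The integrand vanishes at $0$, is nonpositive for $t\le1$ and is
nonnegative for $t\ge1$. Also $\Upsilon_r(0)\le120\int_0^1t^2(1-t)\,dt=10$.

(b) Use $t-1\le-1/2$ and $1+(t/r)^2\le2\max\{1,t^2\}$.

(c) With $\mathrm i=\sqrt{-1}$,
\[
\Upsilon_r'(t)=120r^2(t-1)-120r^4\operatorname{Re}\frac{1+\mathrm i/r}{t-\mathrm ir}.
\]
Since $|1+\mathrm i/r|\le2$ and $|t-\mathrm ir|\ge r$, the $q$-th derivative of
the second term has absolute value at most $240\,q!\,r^{3-q}$. The first term
contributes $120r^2$ if $q=1$ and nothing if $q\ge2$.
\end{proof}

\section{Weighted-Chain Hard Instance}

\paragraph{The scalar chain.}
We start from the chain of \citet{cdhs2} with a potential of unit strength,
\begin{equation}\label{eq:scalar}
\frac12(u_0-1)^2+\frac12\sum_{s=1}^N(u_s-u_{s-1})^2+\sum_{s=0}^N\Upsilon_r(u_s).
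\end{equation}
If its last variable is zero, one of its partial derivatives is bounded away
from zero. This is a version of the case $\mu=1$ of \citep[Lemma~3]{cdhs2}; see
also \citep[Lemma~A.2]{zhangB}.

\begin{proposition}[Scalar gradient bound]\label{prop:scalar}
Let $r\ge1$, and let $u_{-1},u_0,\ldots,u_{N+1}$ be real numbers with
$u_{-1}=1$ and $u_N=u_{N+1}=0$. Then, for some $s\in\{0,\ldots,N\}$,
\[
g_s:=2u_s-u_{s-1}-u_{s+1}+\Upsilon_r'(u_s)<-\tfrac13 .
\]
\end{proposition}

\begin{proof}
If $\min_su_s<-1/8$, let $s$ attain the minimum. Then $0\le s<N$ and
$2u_s\le u_{s-1}+u_{s+1}$, so Proposition~\ref{prop:potential}(b) gives
$g_s\le-30/64<-1/3$.

Otherwise let $s$ be the first index with $u_s\le1/2$. Then $0\le s\le N$,
$u_{s-1}>1/2$, $u_{s+1}\ge-1/8$ and $|u_s|\le1/2$. By
Proposition~\ref{prop:potential}(b) again,
\[
g_s\le2u_s-30u_s^2-\tfrac38\le\tfrac1{30}-\tfrac38<-\tfrac13 .\qedhere
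\]
\end{proof}

\paragraph{\emph{Weighted-chain} hard instance.}
We make \eqref{eq:scalar} $M$ times longer in two steps.

\begin{itemize}
\item \textbf{Subdivide each edge.}
A spring of stiffness $1$ acts like $M$ springs of stiffness $M$ in series. We
therefore replace each term $\frac12(u_s-u_{s-1})^2$ by a path of $M$ terms
$\frac M2(x_i-x_{i-1})^2$. The inserted variables carry no potential.

\item \textbf{Rescale only the inserted variables.}
A unit force can now be spread over about $M$ variables, which would leave a
gradient of norm about $M^{-1/2}$. Substituting $x_i=\sqrt M\,z_i$ for the
inserted variables recovers this loss. They occur only in quadratic terms, so
no derivative of order three or more changes.
\end{itemize}

\begin{definition}[Weighted chain]\label{def:chain}
Let $M,N\ge1$ be integers, $n:=MN$ and $r\ge1$. For $x\in\R^{n+1}$ put
\[
G(x):=\frac12(x_0-1)^2+\frac M2\sum_{i=1}^n(x_i-x_{i-1})^2
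+\sum_{s=0}^N\Upsilon_r(x_{sM}).
\]
Let $W$ be the diagonal matrix with $W_{ii}=1$ if $M$ divides $i$, and
$W_{ii}=\sqrt M$ otherwise. The \emph{weighted chain} is
\[
F(z):=G(Wz),\qquad z\in\R^{n+1}.
\]
\end{definition}

\begin{remark}[Comparison with the uniform chain]
The instance of \citep{cdhs2} with $\mu=M^{-2}$, multiplied by $M$, has the
same quadratic part as $G$. It places a potential $\Upsilon_r/M$ at each site
instead of a potential $\Upsilon_r$ at every $M$-th site. The substitution
$x=\sqrt M\,z$ brings its gradient bound to a constant, but it also stretches
the arguments of the potentials. Their contribution to $\Lip_q$ is then
multiplied by $M^{(q-1)/2}$, and this factor is the source of the exponents
$12/7$ and $8/5$. In $F$, no argument of a potential is stretched.
\end{remark}

Two lemmas describe all that we need about $F$.

\begin{lemma}[Chain structure, gap and smoothness]\label{lem:basic}
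The function $F$ is a $C^\infty$ zero-chain with $F(0)-\inf F\le21N$ and
\[
\Lip_1(F)\le4M^2+\ell_1r^2,\qquad
\Lip_q(F)\le\ell_qr^{3-q}\quad(q\ge2).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:basic}.
\end{proof}

\begin{lemma}[Gradient lower bound]\label{lem:gradient}
If $z_n=0$, then $\|\nabla F(z)\|>1/6$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:gradient}.
\end{proof}

\section{Main Results}

Fix $p\ge2$ and $\epsilon,\Delta,L_1,\ldots,L_p>0$, and write
$K_q:=L_q/\ell_q$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_p(r):=\min_{1\le q\le p}\bigl(K_q\,\epsilon^{q-1}r^{q-3}\bigr)^{1/q},
\qquad
\Gamma_p:=\max_{r\ge1}\Gamma_p(r).
\end{equation}
The maximum exists because $\Gamma_p(r)$ is continuous, positive and at most
$K_1r^{-2}$. This is the same $\Gamma_p$ as in \citep{zhou}. The minimum there
also lists $L_1$, which always exceeds the term $q=1$.

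\begin{proposition}[Size of $\Gamma_p$]\label{prop:Gamma}
\leavevmode
\begin{itemize}
\item[(i)] If $p=2$ and $\epsilon\le K_1^2/K_2$, then
$\Gamma_p\ge K_2^{1/2}\epsilon^{1/2}$.
\item[(ii)] If $p=3$ and
$\epsilon\le\min\{(K_1^3/K_3)^{1/2},\,K_2^3/K_3^2\}$, then
$\Gamma_p\ge K_3^{1/3}\epsilon^{2/3}$.
\item[(iii)] If $p\ge4$, the function
$\mathfrak G(R):=\min_{1\le q\le p}(K_qR^{q-3})^{1/q}$ attains its maximum over
$R>0$. If $R_\star$ is a maximizer and $\epsilon\le R_\star^3$, then
$\Gamma_p\ge\mathfrak G(R_\star)\,\epsilon^{2/3}
\ge\min_{1\le q\le p}K_q^{1/q}\,\epsilon^{2/3}$.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:Gamma}.
\end{proof}

\begin{theorem}[Deterministic first-order lower bound]\label{thm:main}
Let $c_\epsilon:=1/1600$ and $c_T:=1/12800$. If
\begin{equation}\label{eq:tolerance}
\epsilon\le c_\epsilon\min_{1\le q\le p}\Delta^{q/(q+1)}(L_q/\ell_q)^{1/(q+1)},
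\end{equation}
then
\[
T_\epsilon\bigl(\mathcal A_{\rm det},\mathcal F_{1:p}(\Delta,L_1,\ldots,L_p)\bigr)
\ge c_T\,\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}.
\]
If in addition $\epsilon$ satisfies the relevant hypothesis of
Proposition~\ref{prop:Gamma}, then
\[
T_\epsilon(\mathcal A_{\rm det},\mathcal F_{1:p})\ge c_T\,\Delta L_1^{1/2}\cdot
\begin{cases}
(L_2/\ell_2)^{1/4}\,\epsilon^{-7/4}, & p=2,\\
(L_3/\ell_3)^{1/6}\,\epsilon^{-5/3}, & p=3,\\
\min_{1\le q\le p}(L_q/\ell_q)^{1/(2q)}\,\epsilon^{-5/3}, & p\ge4.
\end{cases}
\]
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:main} implies \citep[Theorem~5.2]{zhou}. The methods, the
function class, $\ell_q$ and $\Gamma_p$ are the same, and both $c_\epsilon$ and
$c_T$ are larger. The hypotheses of Proposition~\ref{prop:Gamma} are those of
\citep{zhou}, with one condition omitted when $p\ge4$.
\end{remark}

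To prove the theorem we scale $F$. The accuracy fixes the length scale, $L_1$
fixes $M$, and $\Delta$ fixes $N$.

\begin{condition}[Choice of parameters]\label{cond:parameters}
Assume \eqref{eq:tolerance}. Let $r\ge1$ attain the maximum in
\eqref{eq:Gamma}, and set
\[
\sigma:=\frac{12\epsilon}{\Gamma_p},\qquad
M:=\left\lfloor\frac12\sqrt{\frac{L_1}{\Gamma_p}}\right\rfloor,\qquad
N:=\left\lfloor\frac{\Delta\Gamma_p}{1600\,\epsilon^2}\right\rfloor,\qquad
f(z):=6\epsilon\sigma\,F(z/\sigma).
\]
\end{condition}

\begin{lemma}[The scaled instance]\label{lem:scaled}
Under Condition~\ref{cond:parameters}, we have $M,N\ge1$ and
$f\in\mathcal F_{1:p}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:scaled}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:scaled}, $f\in\mathcal F_{1:p}$. Since
$\nabla f(z)=6\epsilon\nabla F(z/\sigma)$, Lemmas~\ref{lem:basic}
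and~\ref{lem:gradient} show that $f$ is a zero-chain with
$\|\nabla f(z)\|>\epsilon$ whenever $z_n=0$. Proposition~\ref{prop:oracle} and
the inequality $\lfloor a\rfloor\ge a/2$ for $a\ge1$ give
\[
T_\epsilon(\mathcal A_{\rm det},\mathcal F_{1:p})>MN
\ge\frac14\sqrt{\frac{L_1}{\Gamma_p}}\cdot\frac{\Delta\Gamma_p}{3200\,\epsilon^2}
=c_T\,\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}.
\]
Proposition~\ref{prop:Gamma} then yields the three explicit rates.
\end{proof}

\section{Conclusion}

The deterministic lower bounds $\Omega(\epsilon^{-7/4})$ and
$\Omega(\epsilon^{-5/3})$ already hold for rotations of a tridiagonal convex
quadratic plus a separable potential. Two changes to the chain of
\citet{cdhs2} are enough: concentrate the potential on every $M$-th coordinate,
and rescale the coordinates in between. The chain becomes longer at a cost in
the gradient Lipschitz constant alone, and a tent vector recovers each partial
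derivative of the scalar chain exactly.

\appendix

\section{Proofs for the Weighted-Chain Construction}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\paragraph{Zero-chain.}
For $i\ge1$, the derivative $\partial_iF(z)$ is a linear combination of
$z_{i-1}$, $z_i$, $z_{i+1}$ (if $i<n$) and $\Upsilon_r'(z_i)$. Since
$\Upsilon_r'(0)=0$, it vanishes when $z_j=0$ for all $j\ge i-1$.

\paragraph{Gap.}
Every term of $F$ is nonnegative, and $F(0)\le\frac12+10(N+1)\le21N$.

\paragraph{Smoothness.}
Let $\|v\|\le1$ and $w:=Wv$. The second derivative of the quadratic part of $F$
in the direction $v$ is
\[
w_0^2+M\sum_{i=1}^n(w_i-w_{i-1})^2
\le w_0^2+2M\sum_{i=1}^n(w_i^2+w_{i-1}^2)\le4M\|w\|^2\le4M^2,
\]
and its higher derivatives vanish. The rest of $F$ is
$\sum_s\Upsilon_r(z_{sM})$, because $W$ fixes these coordinates. For $q\ge1$,
its derivative of order $q+1$ in the direction $v$ is
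$\sum_s\Upsilon_r^{(q+1)}(z_{sM})\,v_{sM}^{q+1}$. This has absolute value at
most $\ell_qr^{3-q}$, by Proposition~\ref{prop:potential}(c) and
$\sum_i|v_i|^{q+1}\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient}}\label{app:gradient}

Put $x:=Wz$ and $u_s:=x_{sM}$ for $0\le s\le N$, so that $u_N=0$. Put also
$u_{-1}:=1$ and $u_{N+1}:=0$. By Proposition~\ref{prop:scalar}, there is
$s\in\{0,\ldots,N\}$ with $|g_s|>1/3$. Let $h\in\R^{n+1}$ be the tent centered
at $sM$,
\[
h_i:=\max\{0,\ 1-|i/M-s|\}.
\]
It equals $1$ at $sM$ and vanishes at all other multiples of $M$. Hence
\[
\langle\nabla G(x),h\rangle
=(x_0-1)h_0+\sum_{i=1}^nM(h_i-h_{i-1})(x_i-x_{i-1})+\Upsilon_r'(u_s).
\]
The factor $M(h_i-h_{i-1})$ is $1$ for $(s-1)M<i\le sM$, is $-1$ for
$sM<i\le(s+1)M$, and is $0$ elsewhere. The sums over these two ranges telescope
to $u_s-u_{s-1}$ and $u_s-u_{s+1}$. For $s=0$ the first range is absent, and
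$u_0-u_{-1}$ is supplied by the term $(x_0-1)h_0$, which is zero for every
other $s$. For $s=N$ the second range is absent, and $u_N-u_{N+1}=0$. So in all
cases
\[
\langle\nabla F(z),W^{-1}h\rangle=\langle\nabla G(x),h\rangle=g_s .
\]
The vector $W^{-1}h$ has one entry equal to $1$ and at most $2(M-1)$ other
nonzero entries, each between $0$ and $M^{-1/2}$. Its norm is therefore less
than $2$, and the Cauchy--Schwarz inequality gives
$\|\nabla F(z)\|\ge|g_s|/2>1/6$. \qed

\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref{prop:Gamma}}\label{app:Gamma}

In (i) and (ii), the hypothesis says exactly that the term $q=p$ attains the
minimum defining $\Gamma_p(1)$. In (iii), $\mathfrak G$ is continuous and
positive. It tends to $0$ as $R\to\infty$ because of the term $q=1$, and as
$R\to0$ because of the term $q=4$, so it has a maximizer. If
$\epsilon\le R_\star^3$, then $r:=R_\star\epsilon^{-1/3}\ge1$, and substitution
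in \eqref{eq:Gamma} gives
$\Gamma_p(r)=\mathfrak G(R_\star)\epsilon^{2/3}\ge\mathfrak G(1)\epsilon^{2/3}$.
\qed

\subsection{Proof of Lemma~\ref{lem:scaled}}\label{app:scaled}

Since $\Gamma_p\le K_1=L_1/360$, we have $M\ge1$. By \eqref{eq:tolerance},
$K_q\ge(1600\,\epsilon)^{q+1}\Delta^{-q}$ for every $q\le p$. Hence
$\Gamma_p\ge\Gamma_p(1)\ge1600\,\epsilon^2/\Delta$, and $N\ge1$.

Now apply Lemma~\ref{lem:basic}. The initial gap of $f$ is at most
$6\epsilon\sigma\cdot21N=1512\,N\epsilon^2/\Gamma_p\le\Delta$. For
$1\le q\le p$,
\[
\Lip_q(f)=6\epsilon\sigma^{-q}\Lip_q(F)
\le\tfrac12\Gamma_p^q\,\epsilon^{1-q}\Lip_q(F),
\]
and \eqref{eq:Gamma} gives $\Gamma_p^q\,\epsilon^{1-q}\ell_qr^{3-q}\le L_q$.
Therefore $\Lip_q(f)\le L_q/2$ for $2\le q\le p$, and
$\Lip_1(f)\le2\Gamma_pM^2+L_1/2\le L_1$. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Run any $\mathsf A\in\mathcal A_{\rm det}$ in $\R^{2n+2}$, and answer its
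queries $y^{(0)},\ldots,y^{(n)}$ as follows. On receiving $y^{(t)}$, choose a
unit vector $b_t$ orthogonal to the $2t+1$ vectors
$b_0,\ldots,b_{t-1},y^{(0)},\ldots,y^{(t)}$. Set
\[
z^{(t)}:=\bigl(\langle b_0,y^{(t)}\rangle,\ldots,
\langle b_{t-1},y^{(t)}\rangle,0,\ldots,0\bigr)\in\R^{n+1},
\]
and return the value $f(z^{(t)})$ and the gradient
$\sum_{i\le t}\partial_if(z^{(t)})\,b_i$.

Let $U$ have the orthonormal columns $b_0,\ldots,b_n$, and put
$f_U(y):=f(U^\top y)$. Then $f_U\in\mathcal F_{1:p}$, since it has the same
initial gap as $f$ and $\|U^\top v\|\le\|v\|$ for all $v$. We have
$U^\top y^{(t)}=z^{(t)}$ because $b_i\perp y^{(t)}$ for $i\ge t$, and
$\partial_if(z^{(t)})=0$ for $i>t$ because $f$ is a zero-chain. So the answers
were the true values and gradients of $f_U$, and $y^{(0)},\ldots,y^{(n)}$ are
the queries of $\mathsf A$ on $f_U$. For each $t\le n$ we have $z^{(t)}_n=0$,
and hence $\|\nabla f_U(y^{(t)})\|=\|\nabla f(z^{(t)})\|>\epsilon$. \qed

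\end{document}
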